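\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\sX}{{\mathcal{X}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathrm{E}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\bA}{{\mathbf{A}}}
\newcommand{\bB}{{\mathbf{B}}}
\newcommand{\bC}{{\mathbf{C}}}
\newcommand{\bF}{{\mathbf{F}}}
\newcommand{\bH}{{\mathbf{H}}}
\newcommand{\bI}{{\mathbf{I}}}
\newcommand{\bM}{{\mathbf{M}}}
\newcommand{\bN}{{\mathbf{N}}}
\newcommand{\bX}{{\mathbf{X}}}
\newcommand{\bY}{{\mathbf{Y}}}
\newcommand{\bLam}{{\boldsymbol{\Lambda}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\rank}{\operatorname{rank}}
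\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\mainmatter

\title{Estimating a Causal Order among Groups of Variables under Arbitrary Low-Rank Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Causal Order among Groups under Low-Rank Contamination}
\institute{}
\maketitle

\begin{abstract}
In a linear non-Gaussian model over groups of variables, an exogenous group can be recognized by its independence of the regression residuals. This criterion, due to Entner and Hoyer, assumes that the model holds exactly. We extend it to data to which an arbitrary $k$-dimensional term has been added. The term may be of any size and may depend on the data in any way, which covers hidden confounders, feedback between groups, nonlinear equations and faulty measurements. Every connection of rank greater than $6k$ is still ordered correctly, and for rank $6k$ no method can guarantee this. We give a finite-sample bound that holds against an adversary who sees the data, as well as two faster variants of the method.
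\end{abstract}

\section{Introduction}
\label{sec:intro}

Non-Gaussianity makes it possible to infer the direction of linear causal relationships from observational data \cite{LiNGAM,Direct}. Often the objects of interest are groups of measurements, such as the voxels of different brain regions. The basic tool for this case is Lemma~1 of Entner and Hoyer \cite{EH}: a group is exogenous if and only if it is independent of the residuals of the other groups regressed on it. This lemma, like related results on groups \cite{Kawahara,Yang,Goebler}, requires exactly independent disturbances between groups, and the effect of model violations is left open in \cite{EH}. Yet a single hidden common cause, a broken sensor, or the subtraction of a global mean signal can destroy this independence.

Two scalar variables show how harmful a one-dimensional violation can be. Let $x_1=e_1$ and $x_2=x_1+e_2$, with independent non-Gaussian disturbances, and add the same term $h=-e_2$ to both variables. The results $y_1=x_1+h$ and $y_2=x_2+h$ satisfy $y_2=e_1$ and $y_1=y_2-e_2$. They follow a linear non-Gaussian model exactly, but with the arrow reversed. No amount of data can reveal the mistake.

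In this paper we show that groups are protected against such reversals, and we determine by how much. A $k$-dimensional term, however it is chosen, cannot reverse a connection matrix of rank greater than $6k$. We prove this by extending the lemma of \cite{EH}, which is the case $k=0$, and obtain algorithms for estimating a causal order. We then show that the constant is optimal: the direction of an invertible connection between two groups of $d$ variables is guaranteed to be identifiable if and only if $k<d/6$.

\section{Model and Problem Statement}
\label{sec:model}

Let the random vector $\bx_j$ collect the $n_j$ variables of group $\sX_j$, for $j=1,\ldots,G$, and let $n=\sum_j n_j$. As in \cite{EH}, the uncontaminated data satisfy
\begin{equation}
\label{eq:model}
\bx_j=\sum_{i\neq j}\bB_{j,i}\bx_i+\be_j,\qquad j=1,\ldots,G,
\end{equation}
where $\bB_{j,i}=0$ unless $i$ precedes $j$ in an unknown causal order. The disturbance vectors $\be_1,\ldots,\be_G$ are mutually independent, with arbitrary dependence inside each of them. In matrix form, $\bx=\bB\bx+\be=\bA\be$, where $\bA=(\bI-\bB)^{-1}$ contains the total effects. No moments are required unless stated. Throughout, non-Gaussianity has the following meaning, with constants counted as Gaussian.
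\begin{quote}
(NG)\quad For every $j$ and every $c\neq0$, the variable $c^\top\be_j$ is not Gaussian.
\end{quote}
This holds for invertible mixtures of independent non-Gaussian variables. Non-Gaussian \emph{coordinates} would not suffice, even for the lemma of \cite{EH}. To see this, take independent $\xi,\xi'$ (centered uniform) and $g,g'$ (standard normal), and let $\bx_1=(\xi,\xi+g)$ and $\bx_2=(0,g)+(\xi',\xi'+g')$. Then $\sX_1\to\sX_2$, but $\bx_2$ is independent of the residual $(\xi,\xi+(g-g')/2)$ of $\bx_1$.

We do not observe $\bx$, but only
\begin{equation}
\label{eq:cont}
\by=\bx+\bLam\bh ,
\end{equation}
where $\bLam$ is an unknown $n\times k$ matrix and $\bh$ is \emph{any} random vector in $\R^k$ on the same probability space as $\bx$. Equivalently, $\by=\bB\by+\be+(\bI-\bB)\bLam\bh$. Special cases include $k$ hidden confounders acting linearly on all groups, a feedback term $\bF\by$ with $\rank\bF\le k$, arbitrary nonlinear terms in $k$ of the $n$ equations, and $k$ variables replaced by arbitrary values. These can be combined, at the price of adding up their dimensions. Given the grouping and observations of $\by$, we want to estimate the causal order of Model~\eqref{eq:model}.

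Earlier work permits narrower violations. Confounding and feedback \emph{within} groups are handled in \cite{Kawahara}, and \cite{Madaleno,Oh} take the feedback loops themselves as groups. The treatments of hidden variables in \cite{Hoyer08,Schkoda,Dai26} rest on mutually independent scalar sources. Low-rank confounding is removed in \cite{Frot} under sparsity and incoherence conditions, and \cite{Mesters} weakens independence to mean independence for scalar variables. Closest to our test are the conditions of \cite{GIN,TIN}, which look for linear combinations of variables that are independent of a given vector, again in models with independent scalar sources. To our knowledge, no identifiability result was available for~\eqref{eq:cont}.

\section{Method}
\label{sec:method}

Following \cite{Direct,EH}, we build the order one group at a time. Section~\ref{sec:exo} gives three measures for choosing the next group, Section~\ref{sec:order} combines them into an algorithm, and Section~\ref{sec:finite} treats finite samples. Proofs not given in the text are in the appendix.

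\subsection{Finding an Exogenous Group}
\label{sec:exo}

For a set $S$ of groups we write $\bar S$ for its complement, $n_S=\sum_{j\in S}n_j$, and $\R^S\subseteq\R^n$ for the vectors supported on the variables of $S$. The matrix $\bB_{j,\bar S}$ consists of the blocks $\bB_{j,i}$, $i\notin S$, placed side by side.

\begin{definition}
A set $S$ is \emph{ancestral} if $\bB_{j,\bar S}=0$ for all $j\in S$. A group $\sX_j$ is \emph{exogenous} if $\{j\}$ is ancestral.
\end{definition}

Let $O$ be the set of groups already ordered, initially empty. If $O$ is ancestral, then $j$ may come next exactly when $O\cup\{j\}$ is ancestral.

\subsubsection{Subspace Test}

Our main approach allows $k$ dimensions to be discarded on each side of the independence test. We call subspaces $U,V\subseteq\R^n$ \emph{independent for $\by$} if the families $(u^\top\by)_{u\in U}$ and $(v^\top\by)_{v\in V}$ are independent.

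\begin{definition}
A set $S$ \emph{passes the $k$-test} if there are subspaces with
\begin{equation}
\label{eq:dims}
U\subseteq\R^S,\quad \dim U\ge n_S-k,\qquad V\subseteq\R^n,\quad \dim V\ge n-n_S-k,
\end{equation}
that are independent for $\by$.
\end{definition}

For $k=0$ and finite variances, $V$ must correspond to the span of the ordinary least squares (OLS) residuals of $\by_{\bar S}$ on $\by_S$. The $0$-test is thus the usual residual test.

\begin{theorem}
\label{thm:main}
Let $\by$ follow \eqref{eq:model} and \eqref{eq:cont}, with (NG).
\begin{enumerate}
\item[(a)] Every ancestral set passes the $k$-test.
\item[(b)] If $S$ passes the $k$-test, then $\rank\bB_{j,\bar S}\le 6k$ for all $j\in S$.
\end{enumerate}
In particular, if the $j$th block row of $\bB$ is zero or has rank greater than $6k$, then $\sX_j$ is exogenous if and only if $\{j\}$ passes the $k$-test.
\end{theorem}

Only direct effects appear in the theorem, so cancellations between paths do no harm, and the bound does not grow with the number of groups. The test can also be applied to two groups at a time, as in \cite{EH}.

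\begin{corollary}
\label{cor:pairs}
Suppose that each $\bA_{j,i}$, $i\neq j$, is zero or has rank greater than $6k$. Then $\sX_j$ is exogenous if and only if, for every $i\neq j$, the set $\{j\}$ passes the $k$-test within the two-group vector $(\by_i,\by_j)$.
\end{corollary}

For $k=0$ the rank condition is void, and we recover Lemma~1 of \cite{EH}. To turn Theorem~\ref{thm:main} into a measure, define for a random vector $\bw$
\[
D_{\bw}(U,V)=\sup\bigl|P(u^\top\bw\le s,\,v^\top\bw\le t)-P(u^\top\bw\le s)P(v^\top\bw\le t)\bigr|,
\]
with the supremum over $u\in U$, $v\in V$ and $s,t\in\R$. Let $d_k(S;\bw)$ be the infimum of $D_{\bw}(U,V)$ subject to~\eqref{eq:dims}. We select the group minimizing
\begin{equation}
\label{eq:mu1}
\mu^{(j)}=d_k(O\cup\{j\};\by),
\end{equation}
which is zero exactly when $O\cup\{j\}$ passes the $k$-test (Lemma~\ref{lem:compact}).

\subsubsection{Canonical Variates}

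Equation~\eqref{eq:mu1} involves a search in $n$ dimensions. Our second approach confines the search to a dimension depending only on $k$. Assume that $\bx$ and $\by$ have finite variances and that $\cov(\by)$ is invertible. For distinct $i,j\notin O$, regress $\by_j$ and $\by_i$ on $\by_O$. Let $\alpha_1,\ldots,\alpha_l$ and $\beta_1,\ldots,\beta_l$ be the leading canonical variates \cite{Hotelling} of the respective residuals, with correlations $\rho_1\ge\cdots\ge\rho_l$, where $l=\min\{8k+1,n_i,n_j\}$. Put $\eta_t=\beta_t-\rho_t\alpha_t$ and
\begin{equation}
\label{eq:mu2}
\mu^{(j)}=\sum_{i\notin O\cup\{j\}}\ \min_{\bF,\bF'}\ \mathrm{HSIC}(\bF\boldsymbol{\alpha},\bF'\boldsymbol{\eta}).
\end{equation}
Here $\bF$ and $\bF'$ have $l-k$ and $l-2k$ orthonormal rows, and terms with $l\le2k$ are zero. HSIC is the criterion of \cite{Gretton} with Gaussian kernels, which vanishes exactly under independence.

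\begin{theorem}
\label{thm:cca}
Let $O$ be ancestral, and let $\rank\bA_{j,i}>10k$ for every ancestor $i$ of $j$. Then, for any choice of the canonical variates, the measure~\eqref{eq:mu2} is zero if and only if $O\cup\{j\}$ is ancestral.
\end{theorem}

For $k=0$ this uses one test between two \emph{scalars} per pair of groups. Thus canonical variates are valid aggregates, unlike the group means discussed in \cite{EH}.

\subsubsection{Eigenvalue Method}

If $\bh$ is independent of $\be$, as it is for hidden confounders, no search is needed. Assume that $\by$ has finite variances, and let $\br$ be the OLS residual of $\by_{\bar S}$ on $\by_S$. With superscripts marking four independent copies, define
\[
\bM_S=\E\Bigl[(\br^1-\br^2)(\by_S^1-\by_S^2)^\top(\by_S^3-\by_S^4)(\br^3-\br^4)^\top e^{-\|\by^1+\by^2-\by^3-\by^4\|^2/2}\Bigr].
\]
This positive semidefinite matrix is built from second derivatives of the log-characteristic function, a device from source separation \cite{Yeredor}. Rank conditions for finding a scalar source variable under confounding are used in \cite{Schkoda}.

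\begin{theorem}
\label{thm:eig}
Let $\bh$ be independent of $\be$. If $S$ is ancestral, then $\rank\bM_S\le k$. For every $S$ and $j\in S$, we have $\rank\bM_S\ge\rank\bB_{j,\bar S}-k$.
\end{theorem}

Hence, if all nonzero blocks of $\bB$ have rank greater than $2k$, the measure
\begin{equation}
\label{eq:mu3}
\mu^{(j)}=\lambda_{k+1}(\bM_{O\cup\{j\}})
\end{equation}
is zero exactly when $O\cup\{j\}$ is ancestral. Here $\lambda_{k+1}$ is the $(k+1)$th largest eigenvalue, or zero if there are at most $k$ eigenvalues.

\subsection{Estimating a Causal Order}
\label{sec:order}

Unlike \cite{EH}, we never replace the data by their residuals. Each set is tested on $\by$ itself, so the dimension of the contamination stays the same in every step. The procedure is shown in Algorithm~\ref{alg:order}.

\begin{algorithm}[tb]
\caption{(Estimating a Causal Order from Contaminated Data)}
\label{alg:order}
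\textbf{Input:} Observations of $\by$, the grouping, and a bound $k$
\begin{algorithmic}
\STATE Start with an empty list $K$, and let $O$ denote the set of its entries.
\WHILE{$K$ has fewer than $G-1$ entries}
\STATE For all $j\notin O$, compute $\mu^{(j)}$ by \eqref{eq:mu1}, \eqref{eq:mu2} or \eqref{eq:mu3}.
\STATE Add an index with the smallest measure to the end of $K$.
\ENDWHILE
\STATE Return $K$, followed by the one index not yet used.
\end{algorithmic}
\end{algorithm}

\begin{corollary}
\label{cor:order}
Call an order \emph{admissible} if all its initial segments pass the $k$-test. Every causal order is admissible, and every admissible order places $i$ before $j$ whenever $\rank\bB_{j,i}>6k$. If all nonzero blocks have rank greater than $6k$, then the admissible orders are exactly the causal orders, and Algorithm~\ref{alg:order} with the population measure~\eqref{eq:mu1} returns one of them.
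\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(a). If $j$ precedes $i$ in an admissible order, part (b) applied to the segment ending in $j$ gives $\rank\bB_{j,i}\le6k$. Under the last hypothesis exactly the ancestral sets pass, and every proper ancestral set can be extended to an ancestral set by one group. \qed
\end{proof}

Thus weak connections do not prevent the strong ones from being identified. Nor does identification require knowing $k$: one can use the smallest value for which an admissible order exists, since passing the test for one value implies passing it for all larger ones.

\subsection{Handling Finite Samples}
\label{sec:finite}

Let the $m$ columns of $\bX$ be independent copies of $\bx$. We now allow the contamination to be chosen after the whole sample has been seen, as happens when leading principal components are removed. We also allow outliers. Call $\bY$ a \emph{$(k,\varepsilon)$-contamination} of $\bX$ if $\bY-\bX$ has rank at most $k$ after deleting at most $\varepsilon m$ columns.

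\begin{theorem}
\label{thm:finite}
Let $\bB\neq0$, with all nonzero blocks of rank greater than $6k$. Then
\[
\gamma:=\min\{d_{2k}(S;\bx): S\text{ not ancestral}\}>0 .
\]
Let $0<\delta<1$, $\varepsilon\le\gamma/13$ and $m\ge C_0\gamma^{-2}(n+\log(1/\delta))$, with $C_0$ an absolute constant. With probability at least $1-\delta$, simultaneously for all $(k,\varepsilon)$-contaminations $\bY$ of $\bX$, Algorithm~\ref{alg:order} with \eqref{eq:mu1} evaluated on the empirical distribution of $\bY$ returns a causal order.
\end{theorem}

The margin $\gamma$ depends only on $k$ and the uncontaminated model. It can be bounded explicitly when $\bx$ has zero mean and finite variances. For $z^\top\bx$ of unit variance let $f_z(t)=\log\E e^{\ii tz^\top\bx}$, and write $\Delta_sf(t)=f(t+s)-f(t)$. We measure non-Gaussianity by
\[
\nu=\min_z\ \max\bigl\{|\Delta_s^3f_z(t)| : -\tfrac12\le t\le t+3s\le\tfrac12\bigr\}.
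\]
Let $\sigma$ be the minimum, over the nonzero blocks of $\bB$, of their $(6k+1)$th largest singular value. Let $\kappa$ be the condition number of $\cov(\bx)$, and put $L=\sqrt{\kappa}\,(1+(1+\|\bB\|)/\sigma)$.

\begin{proposition}
\label{prop:gap}
Under these assumptions, $\nu>0$ and $\gamma\ge c_0\nu^2/L^4$, with an absolute constant $c_0>0$.
\end{proposition}

For the two faster measures we have the following guarantee. The minimum in~\eqref{eq:mu2} is taken over a grid of mesh $1/m$.

\begin{proposition}
\label{prop:fast}
Given $m$ independent copies of $\by$, Algorithm~\ref{alg:order} with the empirical version of \eqref{eq:mu2} or \eqref{eq:mu3} almost surely returns a causal order for all large $m$, provided the conditions stated for that measure in Section~\ref{sec:exo} hold for all groups. The number of arithmetic operations and kernel evaluations is polynomial in $n$ and $m$, for each fixed $k$ with \eqref{eq:mu2}, and uniformly in $k$ with \eqref{eq:mu3}.
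\end{proposition}

\section{Optimality}
\label{sec:opt}

We now show that the constant in Theorem~\ref{thm:main} cannot be improved by any method.

\begin{theorem}
\label{thm:sharp}
Let $1\le d\le6k$. There is a random vector $\by$, with two groups of $d$ variables, that follows \eqref{eq:model} and \eqref{eq:cont} both with $\sX_1\to\sX_2$ and with $\sX_2\to\sX_1$. In both models the connection matrix is invertible, and the disturbances satisfy (NG) and have finite moments of all orders.
\end{theorem}

\begin{proof}
We first construct, for $l=1,2,3$, a model $\ba\to\bb$ with $l$ variables per group and an invertible connection, such that the distribution of
\[
\pi(\ba,\bb)=(a_1,\ldots,a_{l-1},\,b_1,\ldots,b_{l-1},\,b_l-a_l)
\]
equals that of $\pi(\bb,\ba)$. The $\xi_t$ below are independent standard logistic variables, with density $p$ and characteristic function $\phi(t)=\pi t/\sinh(\pi t)$.

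For $l=1$, take $a_1=\xi_1$ and $b_1=a_1+\xi_2$. For $l=2$, take
\[
\ba=(\xi_1+\xi_2,\ \xi_3),\qquad \bb=(a_2+\xi_4,\ a_1-\xi_4+\xi_5).
\]
Then $\pi(\ba,\bb)=(a_1,b_1,a_1-b_1+\xi_5)$. The variables $a_1,b_1,\xi_5$ are independent, the first two have the same distribution, and $\xi_5$ is symmetric, as required.

For $l=3$ we use dependence within a group. Since $|p'|\le p$ and $|p''|\le p$, the function $(1-\frac19(\partial_1+\partial_2)^2)\,p(s_1)p(s_2)$ is a probability density. Let $(\omega_1,\omega_2)$ have this density, so that its characteristic function is
\[
\phi(t_1)\phi(t_2)\bigl(1+(t_1+t_2)^2/9\bigr).
\]
Let $\zeta$ be a Laplace variable with characteristic function $(1+t^2/9)^{-1}$, and take $(\omega_1,\omega_2),\zeta,\xi_1,\xi_2,\xi_3$ independent. Then $\xi_4:=\omega_1+\zeta$ and $\xi_5:=\omega_2+\zeta$ are \emph{independent} standard logistic variables. Put
\[
\ba=(\xi_1,\ \omega_1-\omega_2,\ \omega_2),\qquad
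\bb=(a_2+a_3+\zeta,\ a_1-\xi_2,\ a_3+\xi_3).
\]
The connection is invertible, and $\pi(\ba,\bb)=(\xi_1,\xi_4-\xi_5,\xi_4,\xi_1-\xi_2,\xi_3)$. Exchanging $\ba$ and $\bb$ exchanges $(\xi_1,\xi_2)$ with $(\xi_4,\xi_5)$ and changes the sign of $\xi_3$, which preserves the distribution.

In each case, draw a value from the common distribution of $\pi(\ba,\bb)$ and $\pi(\bb,\ba)$. Conditionally on $\pi$ taking this value, draw a copy $\bw$ of $(\ba,\bb)$ and a copy $\bw'$ of $(\bb,\ba)$. Then $\bw$ follows the model $\sX_1\to\sX_2$, $\bw'$ follows $\sX_2\to\sX_1$, and $\bw-\bw'$ lies in the one-dimensional kernel of $\pi$.

Now write $d$ as a sum of at most $2k$ numbers from $\{1,2,3\}$, and take independent pairs $(\bw,\bw')$ of these sizes. Stacking all the $\bw$ gives a model $\bx$, and stacking all the $\bw'$ gives a model $\bx^*$ with the opposite direction. Form $\by$ by taking $\bw$ from the first $k$ pairs (or from all, if there are fewer) and $\bw'$ from the rest. Each of $\by-\bx$ and $\by-\bx^*$ lies in a fixed subspace of dimension at most $k$.

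All sources have exponentially decaying densities. The characteristic function of a nontrivial linear combination of the disturbances tends to zero at infinity and is bounded below by $e^{-C|t|}$ for some $C$. This proves (NG). \qed
\end{proof}

The threshold for arbitrary contamination is therefore exactly $6k$. We do not know whether it can be attained in polynomial time, and we do not claim that the thresholds $10k$ and $2k$ of the faster methods are optimal. Their empirical performance also remains to be studied.

\appendix
\section{Proofs}

Let $W$ be the kernel of $\bLam^\top$. It has codimension at most $k$, and $u^\top\by=u^\top\bx$ for $u\in W$. For an ancestral set $T$, put $Q_T=(\bI-\bB)^\top\R^{\bar T}$. The variables $p^\top\bx$ with $p\in\R^T$ are functions of $\be_T$, and the variables $q^\top\bx$ with $q\in Q_T$ are functions of $\be_{\bar T}$. Separating these two parts of $\be$ in $\bx=\bA\be$ gives independent summands with
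\begin{equation}
\label{eq:split}
\bx=\bx'+\bx'',\qquad p^\top\bx''=0\ \ (p\in\R^T),\qquad q^\top\bx'=0\ \ (q\in Q_T).
\end{equation}

We use Cram\'er's theorem \cite{KLR}: if a sum of independent variables is Gaussian, so is each summand. With (NG), it shows that $z^\top\bx$ is Gaussian only for $z=0$.

For a random vector $\bw$, let $\psi(u)=\log\E e^{\ii u^\top\bw}$, defined and continuous near zero with $\psi(0)=0$. Call $U,V$ \emph{locally independent for $\bw$} if $\psi(u+v)=\psi(u)+\psi(v)$ for all small $u\in U$, $v\in V$. Independent subspaces are locally independent. The first lemma uses the classical finite-difference argument behind the Darmois--Skitovich theorem and its vector versions \cite{GO,KLR}.

\begin{lemma}
\label{lem:gauss}
Let $\bw=\bw'+\bw''$ with independent summands, and let $p^\top\bw''=q^\top\bw'=0$. Let $U,V$ be locally independent for $\bw$. If $z\in V$, $z-p\in U$ and $z-q\in U$, then $z^\top\bw$ is Gaussian.
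\end{lemma}

\begin{proof}
Near zero, $\psi$ is the sum of a function constant along $q$ and a function constant along $p$. Hence, for small $s$ and $t$,
\begin{equation}
\label{eq:rect}
\psi(tz+sp+sq)-\psi(tz+sp)-\psi(tz+sq)+\psi(tz)=0 .
\end{equation}
Put $u_1=p-z$, $u_2=q-z$ and $f(t)=\psi(tz)$. By local independence,
\begin{equation}
\label{eq:diff}
\Delta_s^2f(t)=\psi(su_1)+\psi(su_2)-\psi(su_1+su_2).
\end{equation}
The right side does not depend on $t$, so $\Delta_s^3f(t)=0$ for small $s,t$. The third distributional derivative of the continuous function $f$ thus vanishes near zero, where $f$ is therefore a polynomial of degree at most two. So $z^\top\bw$ has the moments of a possibly degenerate normal distribution, which determine it. \qed
\end{proof}

\begin{lemma}
\label{lem:count}
Let $\bw=\bx+\bF\boldsymbol{g}$, where $\boldsymbol{g}$ is independent of $\be$ and $\rank\bF\le l$. Let $U\subseteq\R^S$ and $V$ be locally independent for $\bw$, with $\dim U\ge n_S-a$ and $\dim V\ge n-n_S-b$. Then $\rank\bB_{j,\bar S}\le2a+b+l$ for all $j\in S$.
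\end{lemma}

\begin{proof}
Let $T$ be the set of groups preceding $j$ in a causal order, and let
\[
Z=\{c\in\R^{\{j\}}\cap U:\ \bF^\top(\bI-\bB)^\top c=0\}.
\]
Its codimension in $\R^{\{j\}}$ is at most $a+l$. Suppose that $z=u+\bB^\top c$ lies in $V$, with $u\in U$ and $c\in Z$. Put $p=\bB^\top c\in\R^T$ and $q=p-c\in Q_T$. Then $z-p=u$ and $z-q=u+c$ lie in $U$, and $q^\top\bF=0$. By~\eqref{eq:split}, Lemma~\ref{lem:gauss} applies with $\bw'=\bx'+\bF\boldsymbol{g}$ and $\bw''=\bx''$. So $z^\top\bw$ is Gaussian. By Cram\'er's theorem $z^\top\bx$ is Gaussian too, and $z=0$.

Thus $U+\bB^\top Z$ meets $V$ only in zero, and has dimension at most $n_S+b$. The coordinate projection onto $\R^{\bar S}$ annihilates $U$, and maps $\bB^\top Z$ onto a space of dimension at least $\rank\bB_{j,\bar S}-a-l$. Hence
\[
(n_S-a)+(\rank\bB_{j,\bar S}-a-l)\le n_S+b ,
\]
which is the claim. \qed
\end{proof}

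\subsubsection{Proof of Theorem~\ref{thm:main}}
For (a), take $U=\R^S\cap W$ and $V=Q_S\cap W$. For (b), let $U,V$ satisfy~\eqref{eq:dims} and be independent for $\by$. Then $U\cap W$ and $V\cap W$ are independent for $\bx$. Apply Lemma~\ref{lem:count} with $\bF=0$ and $a=b=2k$. \qed

\subsubsection{Proof of Corollary~\ref{cor:pairs}}
The vector $(\by_i,\by_j)$ differs from $(\bx_i,\bx_j)$ by a term of dimension at most $k$. If $\sX_j$ is exogenous, then $\bx_i-\bA_{i,j}\bx_j$ is independent of $\bx_j$, and Theorem~\ref{thm:main}(a) applies to this pair.

Suppose that $\sX_j$ is not exogenous. Then $\bA_{j,i}\neq0$ for some $i\ne j$, since otherwise $\bA(\bI-\bB)=\bI$ would force the $j$th block row of $\bB$ to vanish. Take the earliest such $i$ in a causal order. We have $\bx_i=\be_i+\bw$ and $\bx_j=\bA_{j,i}\be_i+\bw'$, where $\bw$ involves only disturbances before $i$, and $\bw'$ only disturbances after $i$. Since $\bw'$ is $\be_j$ plus an independent term, $(\be_i,\bx_j)$ is a two-group model satisfying (NG).

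If the pair passed the test, we would obtain, as above, subspaces $U\subseteq\R^{\{j\}}$ and $V$ that are independent for $(\bx_i,\bx_j)$, with $a=b=2k$. The log-characteristic functions of $(\bx_i,\bx_j)$ and $(\be_i,\bx_j)$ differ by that of $(\bw,0)$, which is constant along $U$. So $U,V$ are locally independent for $(\be_i,\bx_j)$. Lemma~\ref{lem:count} gives $\rank\bA_{j,i}\le6k$, a contradiction. \qed

\subsubsection{Proof of Theorem~\ref{thm:cca}}
Identify $u\in\R^n$ with $u^\top\by$, and use covariance as the inner product. We need two facts about an ancestral set $T$.

(i) \emph{The space $Q_T\cap W\cap(\R^T)^\perp$ has codimension at most $2k$ in $(\R^T)^\perp$.} Indeed, $Q_T\cap W$ has dimension at least $n-n_T-k$ and is orthogonal to $\R^T\cap W$. Orthogonality to all of $\R^T$ imposes at most $k$ further conditions.

(ii) \emph{The OLS coefficient matrices $\bC$ of $\bx_j$ on $\bx_T$ and $\tilde\bC$ of $\by_j$ on $\by_T$ differ by a matrix of rank at most $2k$.} Indeed, the bilinear form $\bN=\cov(\by)-\cov(\bx)$ vanishes on $W\times W$, so $\rank\bN\le2k$, and $(\tilde\bC-\bC)\cov(\by_T)=\bN_{j,T}-\bC\bN_{T,T}$.

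Let $S=O\cup\{j\}$. The $\alpha_t$ span an $l$-dimensional subspace of $\R^S$. Since $\cov(\by)$ is invertible, all $\rho_t<1$, and the $\eta_t$ span an $l$-dimensional subspace of $(\R^S)^\perp$. If $S$ is ancestral, intersect the first space with $W$ and the second with $Q_S\cap W$. The resulting subspaces are independent, and by (i) their codimensions are at most $k$ and $2k$. So every term in~\eqref{eq:mu2} is zero.

If $S$ is not ancestral, let $i$ be the earliest ancestor of $j$ outside $O$. Then $T=O\cup\{i\}$ is ancestral, and the block of $\bC$ belonging to $i$ is $\bA_{j,i}$. By (ii), the corresponding block of $\tilde\bC$ has rank greater than $8k$. This rank is the number of positive canonical correlations, so $l=8k+1$ and all $\rho_t>0$. Suppose that the term for $i$ is zero. Then there are subspaces $U$ and $V$, of codimensions $k$ and $2k$ in the spans of the $\alpha_t$ and the $\eta_t$, that are independent for $\by$. For $\theta\in\R^l$ put
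\[
z=\sum_t\theta_t\eta_t,\qquad p=\sum_t\theta_t\beta_t\in\R^T,\qquad q=\sum_t\theta_t(\beta_t-\alpha_t/\rho_t)\in(\R^T)^\perp .
\]
Both $z-p$ and $z-q$ lie in the span of the $\alpha_t$. Each of the four requirements
\[
z\in V,\qquad z-p\in U\cap W,\qquad z-q\in U\cap W,\qquad q\in Q_T\cap W
\]
imposes at most $2k$ linear conditions on $\theta$, the last one by (i). Some $\theta\neq0$ satisfies them all, and then $0\neq z=q+(z-q)\in V\cap W$. Lemma~\ref{lem:gauss}, applied to $\bx$ with $U\cap W$ and $V\cap W$, makes $z^\top\bx$ Gaussian, a contradiction. \qed

\subsubsection{Proof of Theorem~\ref{thm:eig}}
Here $\cov(\by)=\cov(\bx)+\cov(\bLam\bh)$ is invertible by (NG). Let
\[
\bH(w)=\E\bigl[(\br^1-\br^2)(\by^1_S-\by^2_S)^\top e^{\ii w^\top(\by^1+\by^2)}\bigr].
\]
This function is continuous and bounded, and $\bM_S$ is the average of $\bH(w)\bH(w)^*$ over a standard normal $w$. So a real vector $c$ lies in the kernel of $\bM_S$ if and only if $c^\top\bH(w)=0$ for all $w$.

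Let $S$ be ancestral and $v\in Q_S\cap W$. Then $v^\top\by$ is a function of $\be_{\bar S}$, while $\by_S$ is a function of $(\be_S,\bh)$. They are uncorrelated, so $v^\top\by=c^\top\br$ for some $c$, and $v\mapsto c$ is injective. Exchanging $\be_{\bar S}$ between the two copies preserves their joint distribution, fixes $\by^1+\by^2$ and $\by^1_S-\by^2_S$, and changes the sign of $c^\top(\br^1-\br^2)$. Hence $c^\top\bH(w)=0$, and the kernel has dimension at least $n-n_S-k$.

For arbitrary $S$, let $V$ consist of all $v$ with $v^\top\by=c^\top\br$ for some $c$ in the kernel. Let $\varphi=e^\psi$ be the characteristic function of $\by$. For $u\in\R^S$ and small $w$,
\[
0=c^\top\bH(w)u_S=-2\varphi(w)^2\,\partial_u\partial_v\psi(w).
\]
Integrating along $u$ and $v$ shows that $\R^S$ and $V$ are locally independent for $\by$. Apply Lemma~\ref{lem:count} with $a=0$, $b=\rank\bM_S$ and $l=k$. \qed

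\begin{lemma}
\label{lem:compact}
We have $d_k(S;\bw)=0$ if and only if some $U,V$ satisfying~\eqref{eq:dims} are independent for $\bw$.
\end{lemma}

\begin{proof}
Sufficiency is clear. Let $D_{\bw}(U_l,V_l)\to0$. By compactness of Grassmannians, we may assume that the dimensions are constant and that $U_l\to U$, $V_l\to V$. For $u\in U$ and $v\in V$, choose $u_l\in U_l$ and $v_l\in V_l$ converging to them. In the limit, the joint distribution function of $(u^\top\bw,v^\top\bw)$ factorizes outside the atoms of the marginals, so these two variables are independent. As $u,v$ are arbitrary, the joint characteristic function of the two families factorizes. \qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:finite}}
Lemma~\ref{lem:compact} and Lemma~\ref{lem:count}, with $\bF=0$ and $a=b=2k$, give $\gamma>0$.

For a class of sets of VC dimension $v$, with probability at least $1-\delta$ all empirical probabilities are within $C\sqrt{(v+\log(1/\delta))/m}$ of the true ones, where $C$ is absolute. (This is the VC law of large numbers combined with the bounded differences inequality \cite{Vershynin}.) Intersections of two half-spaces in $\R^n$ have VC dimension $O(n)$. For $C_0$ large enough we may therefore assume that, for $\bX$, all these deviations are at most $\gamma/13$.

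Given $\bY$, let $W$ now be the left null space of the retained columns of $\bY-\bX$, and let $\hat D$ be computed from $\bY$. For $U,V\subseteq W$, each of the three probabilities in $\hat D(U,V)$ is within $\gamma/13+\varepsilon$ of its value for $\bx$. Hence
\[
|\hat D(U,V)-D_{\bx}(U,V)|\le6\gamma/13 .
\]
If $S$ is ancestral, the pair $\R^S\cap W$, $Q_S\cap W$ shows that its empirical measure is at most $6\gamma/13$. Otherwise, all $U,V$ satisfying~\eqref{eq:dims} have
\[
\hat D(U,V)\ge\hat D(U\cap W,V\cap W)\ge d_{2k}(S;\bx)-6\gamma/13\ge7\gamma/13 .
\]
By induction, $O$ is ancestral at every step of the algorithm. \qed

\subsubsection{Proof of Proposition~\ref{prop:gap}}
Write $|u|$ for the standard deviation of $u^\top\bx$, and $\varphi$ for the characteristic function of $\bx$. As $|\varphi(u)-1|\le|u|^2/2$, the principal logarithm $\psi$ is defined for $|u|\le1$. The same is true for $\bx'$ and $\bx''$, so~\eqref{eq:rect} holds whenever its arguments lie in this ball. The maximum defining $\nu$ is continuous in $z$, and is positive by the last step of the proof of Lemma~\ref{lem:gauss}. So $\nu>0$ by compactness.

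Let $S$ not be ancestral, let $U,V$ satisfy~\eqref{eq:dims} with $2k$ in place of $k$, and put $D=D_{\bx}(U,V)>0$. Take $u\in U$, $v\in V$ with $|u|,|v|\le\frac12$. Clipping $u^\top\bx$ and $v^\top\bx$ to $[-R,R]$ changes $\varphi(u+v)-\varphi(u)\varphi(v)$ by at most $8/R^2$, by Chebyshev's inequality. After clipping, Hoeffding's covariance identity expresses this quantity as the integral over $[-R,R]^2$ of $-e^{\ii(s+t)}$ times the difference of probabilities in the definition of $D$. It is then at most $4R^2D$ in modulus. Choosing $R=D^{-1/4}$, and using that the logarithm is $2$-Lipschitz within distance $\frac12$ of $1$, we get
\begin{equation}
\label{eq:approx}
|\psi(u+v)-\psi(u)-\psi(v)|\le24\sqrt D .
\end{equation}

Choose $j\in S$ and $i\notin S$ with $\bB_{j,i}\neq0$. Consider $z=u+\bB^\top c$, where $u\in\R^S$ and $c\in\R^{\{j\}}$ lies in the span of the first $6k+1$ left singular vectors of $\bB_{j,i}$. The $i$th block of $z$ shows that $\|c\|\le\|z\|/\sigma$ in the Euclidean norm, so these $z$ form a space of dimension $n_S+6k+1$. The requirements $z\in V$, $u\in U$ and $c\in U$ impose at most $n_S+6k$ conditions, and we can satisfy them with $|z|=1$. With $p=\bB^\top c$ and $q=p-c$ as in Lemma~\ref{lem:count}, the vectors $u_1=p-z$ and $u_2=q-z$ lie in $U$ and satisfy $|u_1|,|u_2|\le L$.

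Let $-\frac12\le t\le t+3s\le\frac12$, $N=\lceil2L\rceil$ and $\tau=s/N$, so that $\tau(|u_1|+|u_2|)\le\frac13$. By \eqref{eq:rect} and \eqref{eq:approx}, Equation~\eqref{eq:diff} with step $\tau$ holds up to an error of $72\sqrt D$ at all points of $[-\frac12,\frac12-2\tau]$. Since
\[
\Delta_s^3f_z(t)=\sum_{a,b=0}^{N-1}\Bigl(\Delta_\tau^2f_z(t+s+(a+b)\tau)-\Delta_\tau^2f_z(t+(a+b)\tau)\Bigr),
\]
we obtain $\nu\le144N^2\sqrt D$. As $N\le3L$, the claim follows. \qed

\subsubsection{Proof of Proposition~\ref{prop:fast}}
There are finitely many pairs $(O,j)$. It thus suffices to show, for ancestral $O$, that almost surely the empirical measure tends to zero if $O\cup\{j\}$ is ancestral, and has a positive lower limit otherwise.

Consider~\eqref{eq:mu2}. The empirical HSIC of two linear images of $\by$ converges almost surely for each pair of maps. It is Lipschitz in the maps, with a constant bounded by a multiple of the sample mean of $\|\by\|$, so the convergence is uniform on compact sets. The sample covariance converges to an invertible limit. Hence the coefficient vectors of the sample canonical variates stay bounded, and each limit point is a choice of population canonical variates. Every limit point of the empirical measure is therefore a population value of~\eqref{eq:mu2}, and Theorem~\ref{thm:cca} applies. For fixed $k$ the grid has $m^{O(k^2)}$ points.

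Consider~\eqref{eq:mu3}. The empirical version of $\bH(w)$ converges almost surely for each $w$, and is bounded uniformly in $w$ in terms of the sample second moments. By Fubini's theorem and dominated convergence, the empirical $\bM_S$ converges almost surely, and Theorem~\ref{thm:eig} applies. This matrix is an average of $m^4$ terms. \qed

\end{document}
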